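# Sorting from Arbitrarily Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy comparisons model, each pair of $n$ elements is compared once, and the outcome agrees with a hidden order with probability $1/2+\gamma$. A maximum-likelihood order can be computed in polynomial time when $\gamma=\tilde\Omega(\log^{-1/6}n)$. Rubinstein and Vardi, who proved this, also proposed a goal for stronger noise: find an order that is *likelier than nature*, meaning that it explains the data at least as well as the hidden order.

We reach this goal in polynomial time for every $\gamma$, without knowing $\gamma$. When $n^{-1/2}\le\gamma\le 1/4$, our output is $e^{\Omega(n)}$ times as likely as the hidden order, which is optimal up to the constant in the exponent. The main step is an algorithm that samples the posterior distribution to within relative entropy $\epsilon n$, however strong the noise. Its analysis rests on a self-similarity of linear orders, which rules out a phase transition for message passing.

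## 1 Introduction

Suppose that a league publishes a ranking after a round-robin season in which every game was close to a coin toss. The ranking cannot be expected to match the true order of the teams, and minimizing the number of upsets is NP-hard in the worst case [1]. Can the league at least publish a ranking with no more upsets than the true order has?

Rubinstein and Vardi [18] introduced this requirement and argued that, under strong noise, it is as useful as maximum likelihood. They met it for Mallows samples with polylogarithmic noise. For pairwise comparisons, their algorithm needs $\gamma$ to be at least roughly $\log^{-1/6}n$. We show that no assumption on $\gamma$ is needed.

### 1.1 The Model

There is a hidden permutation $\rho$ of $[n]$, where $\rho(i)$ is the location of element $i$. For each pair we observe $q(i,j)=-q(j,i)\in\{\pm1\}$. The pairs are independent, and if $\rho(i)<\rho(j)$ then $q(i,j)=1$ with probability $1/2+\gamma$. The likelihood of an order $\sigma$ increases with its *score*
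$$s_q(\sigma)=\sum_{\sigma(i)<\sigma(j)}q(i,j).$$
We call $\sigma$ *likelier than nature* if $s_q(\sigma)\ge s_q(\rho)$. We write $P_q$ for the posterior distribution of $\rho$ under the uniform prior.

### 1.2 Our Contributions

**Beating nature.** Our main result covers all noise levels with one algorithm.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. For every $\alpha>0$ there is a randomized polynomial-time algorithm that is given only $q$ and, for all $n$, $\rho$ and $\gamma\in[0,1/2]$, outputs an order $\sigma$ that is likelier than nature with probability at least $1-n^{-\alpha}$. If $\gamma\le1/4$ and $n\ge n_0(\alpha)$, then with the same probability*
$$s_q(\sigma)\ \ge\ s_q(\rho)+c\,n\min\{1/\gamma,\sqrt n\}.$$

Even the maximum-likelihood order beats nature by only a constant multiple of this margin (Corollary 2.3).

| Algorithm | Noise tolerance | Solution concept |
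|---|---|---|
| Braverman and Mossel [2] | $\gamma=\Omega(1)$ | Maximum likelihood |
| Rubinstein and Vardi [18] | $\gamma=\tilde\Omega(\log^{-1/6}n)$ | Maximum likelihood |
| Kunisky et al. [12] | $\gamma=\omega(n^{-1/2})$ | $1-o(1)$ of the maximum score |
| This work | every $\gamma$ | Likelier than nature |

*Table 1: Polynomial-time likelihood guarantees for noisy comparisons. The third guarantee does not imply that the output is likelier than nature.*

**Sampling the posterior.** We beat nature by first imitating it.

**Theorem 1.2.** *For every $\epsilon>0$ there is a randomized polynomial-time algorithm that is given $q$ and $\gamma\le 1/2-\epsilon$, and whose output distribution $Q_q$ satisfies, for all $n$ and $\rho$,*
$$\mathbb E\,\mathrm{KL}(Q_q\,\|\,P_q)\le\epsilon n .$$

The direction of the divergence matters. It implies that a property which the pair $(\rho,q)$ has with probability $1-e^{-an}$ holds for the pair $(\sigma,q)$ with probability at least $1-\epsilon/a-o(1)$.

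**Limitations.** The exponents in our running times are independent of $\gamma$, but they are large and we do not estimate them. We do not compute the exact maximum-likelihood order, and we do not sample in total variation.

### 1.3 Techniques

An element can be located only to within about $1/\gamma^2$ places. Errors of that size cost $\Theta(n/\gamma)$ in score, and fitting the noise gains $\Theta(n/\gamma)$. So an estimator that is optimal up to a constant factor is not enough. A posterior sample balances the two terms exactly, and a local improvement then breaks the tie.

**Learning, then pretending.** The core case is a list of length $O(1/\gamma^2)$. Each element holds a belief about its position in $[0,1]$ and refines it by message passing. When the beliefs stop improving, the elements pretend that the signal is slowly getting stronger. They simulate the extra observations, and draw part of the simulation's randomness from the tournament itself. This makes the output fit the noise as well as a posterior sample does. We compute the score and the entropy of the output directly, so no stability estimate uniform in the number of rounds is needed.

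**No jumps.** The simulation must advance in small steps, which would be impossible if the error of message passing dropped abruptly at some signal strength. But the first $an$ elements of an order form a smaller instance of the same problem. This yields an inequality that excludes such a drop (Lemma 3.2).

**Adding noise.** As in [18], extra noise is useful. We use it to split the input into independent tournaments, and again to turn an advantage in expectation into one with high probability.

### 1.4 Related Work

**Noisy sorting.** Mao, Weed and Rigollet [14] determined the minimax rate in Kemeny distance. Our Lemma 4.3 is a variant of their multistage sorting. Cantwell and Moore [3] derived belief propagation with continuous positions for ranking problems by the cavity method.

**Worst case and pure noise.** The approximation scheme of Kenyon-Mathieu and Schudy [11] allows an error of $\epsilon n^2$ on our inputs, far above the margin in Theorem 1.1. For $\gamma=0$ the maximum score is $\Theta(n^{3/2})$, by Spencer [20] and Fernandez de la Vega [9]. Lemmas 5.1 and 2.2 adapt their ideas.

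**Sampling and message passing.** Algorithmic versions of Eldan's stochastic localization [8] have been analyzed for spin glasses, spiked matrices and regression. The guarantees are in Wasserstein distance [7, 16], in total variation [10], or in the opposite direction of relative entropy [5]. See also the recent samplers of Li [13]. Those works do not treat rankings.

We borrow three ideas from this area. Incremental message passing is due to Montanari [15], following Subag [21], and a two-phase version appears in Sellke [19]. Messages along self-avoiding paths were analyzed by Chen and Tang [4]. Bounding posterior entropy through an algorithm's errors along a path of channels is the area argument, as used by Deshpande, Abbe and Montanari [6].

## 2 Notations and Parameters

### 2.1 Parameters

We call $\theta=2\gamma$ the *bias* of the tournament, and put
$$\beta=\operatorname{artanh}\theta,\qquad \tau=\min\{1/\theta,\sqrt n\}.$$
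Then $P_q(\sigma)\propto e^{\beta s_q(\sigma)}$. Let $\mathrm{Inv}(\sigma)$ be the set of pairs $(i,j)$ with $\rho(i)<\rho(j)$ and $\sigma(i)>\sigma(j)$, and let
$$\mathrm{loss}_q(\sigma)=s_q(\rho)-s_q(\sigma)=2\sum_{(i,j)\in \mathrm{Inv}(\sigma)}q(i,j).$$
We write $H$ for entropy, and for differential entropy when the variable is continuous.

Arithmetic, elementary functions, and uniform and Gaussian draws have unit cost. An algorithm may contain a finite table of constants that depends on its accuracy parameter, but not on $n$ or $\theta$.

### 2.2 Faithful Samplers

**Definition 2.1.** An algorithm that maps $(q,\theta)$ to a random order $\sigma$ is *$\epsilon$-faithful* at $(n,\theta)$ if, for uniformly random $\rho$,
$$H(\rho\mid q)-H(\sigma\mid q)\le\epsilon n\qquad\text{and}\qquad \theta\,\mathbb E\,\mathrm{loss}_q(\sigma)\le\epsilon n .$$

Since $\log P_q(\rho)-\log P_q(\sigma)=\beta\,\mathrm{loss}_q(\sigma)$, we have
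$$\mathbb E\,\mathrm{KL}(Q_q\|P_q)=H(\rho\mid q)-H(\sigma\mid q)+\beta\,\mathbb E\,\mathrm{loss}_q(\sigma)\le(1+\beta/\theta)\,\epsilon n. \tag{1}$$

Exact posterior sampling is $0$-faithful, and takes constant time for bounded $n$. A uniformly random order is $\epsilon$-faithful when $\theta^2n\le\epsilon$.

Relabeling the elements at random before running a sampler preserves the expected loss and cannot decrease $H(\sigma\mid q)$. We may therefore assume that faithful samplers are *symmetric*, that is, they commute with relabeling. The performance of a symmetric sampler is the same for every $\rho$.

### 2.3 Sums over Inversions

**Lemma 2.2.** *Let $v\ge1$. For pairs with $\rho(i)<\rho(j)$, let $Y_{ij}$ be independent, with $\mathbb EY_{ij}\le-\theta$ and $\mathbb Ee^{\lambda(Y_{ij}-\mathbb EY_{ij})}\le e^{v\lambda^2/2}$ for all $\lambda$. With probability at least $1-e^{-n}$, every $\sigma$ satisfies $\sum_{\mathrm{Inv}(\sigma)}Y_{ij}\le Cv\,n\tau$, where $C$ is absolute.*

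*Proof.* Assume that $\rho$ is the identity. Put $Y'=(Y-\mathbb EY)/\sqrt v$ and $d=|\mathrm{Inv}(\sigma)|$. Fix an integer $r\ge0$, and for $0\le t\le r$ define the word $a_t(i)=\lceil\sigma(i)/2^t\rceil$.

The *level* of an inversion $(i,j)$ is the largest $t\le r$ with $a_t(i)\ne a_t(j)$. Let $N_t$ be the number of inversions of level $t$, and $X_t$ the sum of $Y'$ over them. These inversions are determined by $a_t$. Also $N_r\le d$, and $N_t\le n2^t$ for $t<r$.

Let $B=\sum_i|a_r(i)-\lceil i/2^r\rceil|$. Since $\sum_i|\sigma(i)-i|\le2d$, we have $B\le 2^{1-r}d+n$. The sum of $e^{-B}$ over all words $a_r$ is at most $(\frac{e+1}{e-1})^n\le e^n$, and each $a_r$ has at most $2^{(r-t)n}$ refinements $a_t$.

For a fixed word, the Chernoff bound with $\lambda=2^{-t/2}$ gives
$$\Pr\big[X_t>2^{-t/2}N_t/2+2^{t/2}y\big]\le e^{-y}.$$
Take $y=B+(3+2(r-t))n$. The union bound over all $t$ and all words is at most $e^{-2n}\sum_{j\ge0}e^{-jn}\le e^{-n}$. Outside this event, summing over $t$ gives, for every $\sigma$,
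$$\sum_{\mathrm{Inv}(\sigma)}Y'_{ij}\le C_0\,(2^{-r/2}d+2^{r/2}n).$$
Let $r$ be least with $2^{r/2}\ge C_0\sqrt v\,\tau$. Then $\sum_{\mathrm{Inv}(\sigma)}Y_{ij}\le d/\tau-\theta d+O(vn\tau)$. For either value of $\tau$, we have $d/\tau-\theta d\le n\tau$. ∎

**Corollary 2.3.** *There is an absolute constant $C$ for which the following hold.*

*(a) With probability at least $1-e^{-n}$, $\max_\sigma s_q(\sigma)\le s_q(\rho)+Cn\tau$.*

*(b) Let $0<\epsilon\le1$ and $\eta=e^{-4/\epsilon^2}$. Let $q'$ be a tournament with bias at least $(1-\eta)\theta$, coupled to $q$ independently across pairs so that $\Pr[q(i,j)\neq q'(i,j)]\le\eta$. With probability at least $1-e^{-n}$, every $\sigma$ satisfies*
$$\mathrm{loss}_q(\sigma)\le(1+\epsilon)\,\mathrm{loss}_{q'}(\sigma)+C\epsilon n\tau .$$

*Proof.* For (a), take $Y=-q$. For (b), take $Y=2(q-q')/\epsilon-2q'$. Its mean is at most $-\theta$, because $\eta\le\epsilon/4$. It is sub-Gaussian with an absolute constant, because $\mathbb Ee^{(q-q')^2/\epsilon^2}\le2$. ∎

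## 3 Sampling a Short List

**Theorem 3.1.** *For all $L,\epsilon>0$ there is a polynomial-time algorithm that is $\epsilon$-faithful whenever $\theta^2n\le L$.*

**Proof outline.** We realize $\rho$ as the order of independent uniform positions $x_1,\dots,x_n\in[0,1]$, and study the limit $n\to\infty$, $\theta^2n\to\kappa>0$. In this limit, message passing shows each element its own position through a Gaussian channel. Subsections 3.1 and 3.2 construct a slowly improving sequence of such channels. Subsections 3.3–3.5 give an algorithm that follows this sequence. Subsections 3.6 and 3.7 check the two conditions of Definition 2.1.

### 3.1 Gaussian Channels

A *kernel* is a positive semidefinite function $A$ on $[0,1]^2$ with $A(u,u)-2A(u,v)+A(v,v)=O(|u-v|)$. The centered Gaussian process $G_A$ with covariance $A$ has continuous paths. We write $A\preceq B$ if $B-A$ is positive semidefinite, and put $\operatorname{tr}A=\int A(u,u)\,du$.

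We identify measures with their densities when these exist. For a signed measure $\nu$, let $F_\nu(u)=\nu([0,u])$ and $A[\nu]=\iint A\,d\nu\,d\nu$. Note that $A[\nu]\le\operatorname{tr}A\cdot\|\nu\|_2^2$.

On input $X\in[0,1]$, *channel $A$* outputs the function $h=A(\cdot,X)+G_A$. By the Cameron–Martin formula, the posterior of a uniform input is
$$\mathrm{post}_A(h)(u)\ \propto\ \exp\big(h(u)-A(u,u)/2\big).$$
If the same input is sent independently through channels $A$ and $D$, the sum of the outputs is a sufficient statistic and is an output of channel $A+D$. Similarly, for every fixed continuous $h$, Bayes' rule with prior $\mathrm{post}_A(h)$ gives
$$\mathbb E\,\mathrm{post}_{A+D}\big(h+D(\cdot,\tilde X)+G_D\big)=\mathrm{post}_A(h)\qquad\text{when }\tilde X\sim\mathrm{post}_A(h). \tag{2}$$

For a uniform input and $\mu=\mathrm{post}_A(h)$, define
$$\Psi(A)(u,v)=4\,\mathbb E[F_\mu(u)F_\mu(v)],\qquad \mathrm{err}(A)=4\,\mathbb E\!\int F_\mu(1-F_\mu)=2-\operatorname{tr}\Psi(A).$$
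Then $\Psi(A)$ is a kernel, with increment variances at most $4|u-v|$. If $A\preceq B$, the posterior for $A$ can be realized as a conditional expectation of the posterior for $B$. By Jensen's inequality, $\Psi(A)\preceq\Psi(B)$ and $\mathrm{err}(A)\ge\mathrm{err}(B)$.

### 3.2 The Error Curve Has No Jumps

Let $B^\kappa_0=0$ and $B^\kappa_{j+1}=\kappa\Psi(B^\kappa_j)$. These kernels increase in both $j$ and $\kappa$. Put $\mathcal E(\kappa)=\lim_j\mathrm{err}(B_j^\kappa)$.

**Lemma 3.2.** *For $\kappa>0$ and $0<a\le1$,*
$$a^2\mathcal E(a\kappa)\le\mathcal E(\kappa)\le\mathcal E(a\kappa).$$
*In particular, $\mathcal E$ is continuous on $(0,\infty)$. Moreover, $\mathrm{err}(B_1^\kappa)\le\sqrt{2/\kappa}$.*

*Proof.* Write $A^{(a)}(u,v)=A(au,av)$. We claim that
$$\Psi(A)^{(a)}\preceq a\,\Psi(A^{(a)}). \tag{3}$$
Take coefficients $c_t$ and points $u_t$, and let $f=2\sum_tc_t\mathbf 1\{X\le au_t\}$. The quadratic form of the left side of (3) is $\mathbb E(\mathbb E[f\mid h])^2$. It can only increase if we also reveal whether $X\le a$.

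If $X>a$, then $f=0$. Given $X\le a$, which has probability $a$, the variable $X/a$ is uniform. The function $h(a\,\cdot)$ is then a sufficient statistic and an output of channel $A^{(a)}$. This proves (3).

By (3) and induction, $(B_j^\kappa)^{(a)}\preceq B_j^{a\kappa}$. Also by (3),
$$\mathrm{err}(A)\ge\int_0^a\big(4u-\Psi(A)(u,u)\big)du\ge a^2\,\mathrm{err}(A^{(a)}).$$
Hence $\mathrm{err}(B_j^\kappa)\ge a^2\,\mathrm{err}(B_j^{a\kappa})$. Letting $j\to\infty$ gives the lower bound. The upper bound is monotonicity.

Finally, $B_1^\kappa(u,v)=4\kappa uv$ is the channel that reveals $X+N(0,\frac1{4\kappa})$. For two independent draws $X^1,X^2$ from its posterior, $\mathrm{err}(B^\kappa_1)=2\,\mathbb E|X^1-X^2|\le2\sqrt{2/(4\kappa)}$. ∎

**The schedule.** Fix $\bar\kappa>\kappa$ and $\delta>0$. By Lemma 3.2 there are $\kappa=\lambda_0<\dots<\lambda_r=\bar\kappa$ with
$$\lambda_t-\lambda_{t-1}\le\delta,\qquad \mathcal E(\lambda_{t-1})-\mathcal E(\lambda_t)\le\delta/2 .$$
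Choose $J\ge2$ such that $\mathrm{err}(B^{\lambda_t}_{J-1})\le\mathcal E(\lambda_t)+\delta/2$ for all $t$. Let $N=(r+1)J$, and let $\kappa_k=\lambda_{\lfloor k/J\rfloor}$ for $0\le k<N$. Define
$$A_0=0,\qquad C_k=\Psi(A_k),\qquad A_{k+1}=\kappa_kC_k,\qquad e_k=\mathrm{err}(A_k).$$
The kernels $A_k$ increase. With $C_{-1}=0$, put
$$D_k=A_{k+1}-A_k,\qquad \Gamma_k=\kappa(C_k-C_{k-1}).$$
For $k\le J-1$ we have $D_k=\Gamma_k$. For $k\ge J$,
$$D_k=\kappa_k(C_k-C_{k-1})+(\kappa_k-\kappa_{k-1})C_{k-1}\succeq\Gamma_k. \tag{4}$$
Let $W_J=D_J$, and let $W_k=D_k-\Gamma_k$ for $J<k<N$.

**Lemma 3.3.** *The schedule satisfies:*

1. *$e_{k-1}-e_k\le\delta$ for $J\le k\le N$, and $e_N\le\sqrt{2/\bar\kappa}$.*
2. *$\operatorname{tr}W_k\le(\bar\kappa+2)\delta$ for $J\le k<N$.*
3. *The posterior $\mu$ of channel $A_N$ has $\mathbb E\|\mu\|_2^2\le e^{4\bar\kappa}$.*

*Proof.* For $tJ\le k\le(t+1)J$, monotonicity gives $B^{\lambda_t}_{k-tJ}\preceq A_k\preceq B_k^{\lambda_t}$. So $e_{J-1}$ and $e_J$ lie in $[\mathcal E(\kappa),\mathcal E(\kappa)+\delta/2]$. For $t\ge1$, all of $e_{tJ},\dots,e_{(t+1)J}$ lie in $[\mathcal E(\lambda_t),\mathcal E(\lambda_{t-1})+\delta/2]$. Together with $A_N\succeq B_1^{\bar\kappa}$, this proves part 1. Part 2 follows by taking traces in (4).

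For part 3, put $\phi(u)=h(u)-A_N(u,u)/2$. By Jensen's inequality,
$$\mathbb E\|\mu\|_2^2=\mathbb E\,\mu(X)\le\int\mathbb E\,e^{\phi(X)-\phi(v)}\,dv .$$
Given $X$, the exponent is Gaussian with some variance $V\le4\bar\kappa$ and mean $V/2$. ∎

### 3.3 Algorithm

Each element $i$ has private randomness $\omega_i=(U_i^k,w_i^k)_{J\le k<N}$. Here $U_i^k$ is uniform on $(0,1)$, $w_i^k$ is a copy of $G_{W_k}$, and all are independent.

For $S\subset[n]$ and $i\notin S$, we define the *belief* $\mu^k_{i|S}$ of $i$ after $k$ rounds, in the tournament with $S$ deleted. Write $S+i=S\cup\{i\}$ and $\Delta\mu^k=\mu^k-\mu^{k-1}$, where $\mu^{-1}=0$, and let $\Delta F^k=F_{\Delta\mu^k}$. Starting from $h^0_{i|S}=0$, set
$$\mu^k_{i|S}=\mathrm{post}_{A_k}(h^k_{i|S}),\qquad \zeta^k_{i|S}=2\theta\sum_{j\notin S+i}\big(q(j,i)+\theta\big)\,\Delta F^k_{j|S+i}. \tag{5}$$
Let $\tilde x^k$ be the $U_i^k$-quantile of $\mu^k_{i|S}$. Omitting subscripts, the update is
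$$h^{k+1}=h^k+\begin{cases}\zeta^k & k<J,\\ D_k(\cdot,\tilde x^k)+w^k & k=J,\\ D_k(\cdot,\tilde x^k)+w^k+\zeta^k & k>J.\end{cases} \tag{6}$$
Finally, draw $\hat x_i\sim\mu^N_{i}:=\mu^N_{i|\emptyset}$ independently, and output the order $\sigma$ of the $\hat x_i$.

Discarding $\zeta^J$ ends the learning phase. We will see that, in the limit, the later sums $\zeta^k$ carry no information about the true positions.

**The informed run.** For the analysis only, we consider a variant in which $D_k(\cdot,\tilde x^k)+w^k$ is replaced in (6) by a genuine observation,
$$y_i^k=W_k(\cdot,x_i)+w_i^k .$$

**Rounding.** Both runs use a grid of mesh $1/K$. In computing $\mathrm{post}$, we evaluate the exponent on each cell at the cell's right endpoint, and we round $\tilde x^k$ up to the grid. Then only grid values are needed. Only sets with $|S|\le N$ occur, so the running time is $O(n^{N+2})$.

Call $\xi_{i|S}=(x_i,\omega_i,\zeta^0_{i|S},\dots,\zeta^{N-1}_{i|S})$ the *state* of $i$. Its *$k$-prefix* omits $\zeta^k,\dots,\zeta^{N-1}$, and determines $\mu^0,\dots,\mu^k$. Functions carry the supremum norm, and $|\xi|$ is the sum of the norms of all the $\zeta^k$ and $w^k$. For the rest of this section, constants may depend on the schedule. The map from states to beliefs has three properties.

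* **(P1)** If $K\to\infty$ and $\xi_K\to\xi$, the rounded beliefs of $\xi_K$ converge uniformly to the unrounded beliefs of $\xi$.
* **(P2)** With or without rounding, $\|\log\mu^k\|_\infty\le C(1+|\xi|)$.
* **(P3)** The algorithm's unrounded map $g:\xi\mapsto\mu^N$ is differentiable in the $\zeta^k$. Its derivative is continuous in $\xi$ and has norm at most $Ce^{C|\xi|}$.

Indeed, (P2) follows from $\|h^k\|_\infty\le C+|\xi|$. For (P1) and (P3), use induction on $k$ and three facts. The map $\mathrm{post}_A$ is smooth. A quantile of $\mathrm{post}_A(h)$ is $C^1$ in $h$ by the implicit function theorem, since the density is continuous and is bounded below by (P2). The map $v\mapsto D_k(\cdot,v)$ is $C^1$, since $\partial_v\Psi(A)(u,v)=4\mathbb E[F_\mu(u)\mu(v)]$ is continuous by dominated convergence.

### 3.4 Analyzing the Ideal Process

The *ideal state* is $\xi=(X,\omega,Z^0,\dots,Z^{N-1})$, where $X$ is uniform, $\omega$ is as above, and
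$$Z^k=\chi_k\,\Gamma_k(\cdot,X)+G_{\Gamma_k}.$$
All sources of randomness are independent. We take $\chi_k=\mathbf 1\{k\le J\}$ for the algorithm, and $\chi_k=1$ for the informed run. The ideal $h^k$ and $\mu^k$ are computed from $\xi$ without rounding. Let $\hat X\sim\mu^N$, and put $\mu^{N+1}=\delta_{\hat X}$.

**Lemma 3.4.** *The sequence $(h^k)$ has the same law in both ideal processes, and $(\mu^k)_{0\le k\le N+1}$ is a martingale. For the algorithm, $X$ and $\hat X$ are independent samples from $\mu^J$, given $h^0,\dots,h^J$. In both processes, for $k,l<N$,*
$$4\kappa\,\mathbb E[\Delta F^k(u)\Delta F^l(v)]=\mathbf 1_{k=l}\,\Gamma_k(u,v),\qquad 4\kappa\,\mathbb E[\Delta F^k(u)\mathbf 1\{X\le x\}]=\chi_k\,\Gamma_k(u,x). \tag{7}$$

*Proof.* In the informed process, the increments $h^{k+1}-h^k$ are conditionally independent outputs of the channels $D_k$ on input $X$. So $h^k$ is an output of channel $A_k$, and $\mu^k$ is the posterior of $X$ given $h^0,\dots,h^k$. Given this history, the next increment has the law of $D_k(\cdot,\tilde X)+G_{D_k}$ with $\tilde X\sim\mu^k$.

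The algorithm's process agrees with the informed one up to $h^J$. From then on it makes exactly these transitions, using randomness independent of $(X,h^0,\dots,h^J)$. This proves the first two assertions.

The first identity in (7) is the orthogonality of martingale increments. For the second, suppose that $\chi_k=1$. Then $\mu^k$ is the posterior of $X$, so we may replace $\mathbf 1\{X\le x\}$ by $F_{\mu^k}(x)$ and use the first identity. If $\chi_k=0$, then $\Delta F^k$ has mean zero given $X$, by (2). ∎

### 3.5 The Algorithm is Close to the Ideal Process

In Subsections 3.5–3.7, limits are taken along an arbitrary sequence with $n\to\infty$, $K\to\infty$ and $\theta^2n\to\kappa$.

**Claim 3.5.** *Let $\nu_j$, $j\neq i$, be random signed densities with $\|\nu_j\|_1\le4$. Suppose that, given the positions, this family is independent of the comparisons involving $i$. Then $\zeta=2\theta\sum_j(q(j,i)+\theta)F_{\nu_j}$ satisfies*
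$$\mathbb E\|\zeta\|_\infty^2\le\frac Cn\sum_j\mathbb E\|\nu_j\|_1^2,\qquad \sup_n\mathbb E\,e^{t\|\zeta\|_\infty}<\infty\ \text{ for every }t.$$

*Proof.* Condition on the positions and on the $\nu_j$. The mean of $\zeta$ has norm at most $4\theta^2\sum_j\|\nu_j\|_1$.

For the centered part, write each $\nu_j$ as an average of measures $\pm\|\nu_j\|_1\delta_{u_j}$. By Jensen's inequality it suffices to treat these. After sorting the points $u_j$, the norm is at most the largest absolute partial sum of independent centered terms, bounded by $4\theta\|\nu_j\|_1$ respectively. Doob's inequality and Hoeffding's lemma give both bounds. ∎

In particular, $|\xi_{i|S}|$ has bounded exponential moments. With (P2) and (P3), this supplies all the uniform integrability used below.

**Lemma 3.6.** *For either run, fixed sets $S,S'$, and distinct fixed $i,j$ outside them:*

*(a) $\xi_{i|S}-\xi_{i|S'}\to0$ in probability.*

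*(b) $(\xi_{i|S},\xi_{j|S})$ converges in law to two independent copies of the ideal state.*

*Proof.* We prove both statements for $k$-prefixes, by induction on $k$. The case $k=0$ is immediate. Assume them for $k$ and for all fixed sets.

By (P1) and the extended continuous mapping theorem, $\mathbb E\|\Delta\mu^k_{p|S+i}-\Delta\mu^k_{p|S'+i}\|_1^2\to0$. By exchangeability, this is uniform in $p\notin S\cup S'\cup\{i\}$. These beliefs use no comparison involving $i$, so Claim 3.5 applies to their differences. The remaining terms in (5) contribute $O(\theta)$. This proves (a) for $k+1$.

For (b), we may now replace the two states by $\xi_{i|S+j}$ and $\xi_{j|S+i}$. Both are computed from the same beliefs $\mu^l_{p|S+i+j}$. By the hypothesis (b) and exchangeability, the average over $p$ of any bounded, almost surely continuous function of $(x_p,\mu^0_{p|S+i+j},\dots,\mu^k_{p|S+i+j})$ converges in $L^2$ to its ideal expectation.

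Condition on these beliefs, on all positions, and on $\omega_i,\omega_j$. The comparisons used by $i$ and by $j$ are independent, and
$$\mathbb E[q(p,i)+\theta\mid x]=2\theta\,\mathbf 1\{x_p<x_i\},\qquad \operatorname{Var}(q(p,i)\mid x)=1-\theta^2 .$$
So the values of $\zeta^0,\dots,\zeta^k$ at finitely many points form a sum of independent vectors of size $O(\theta)$. Their conditional means and covariances converge in probability to the left sides of (7). Lindeberg's theorem and (7) give convergence of the finite-dimensional distributions.

It remains to check tightness. Replace each belief in (5) by its average on each of $b$ equal cells. The resulting sum lies in a fixed finite-dimensional space and has bounded second moment. By Claim 3.5 and the induction hypothesis, the mean square error of this replacement tends to zero as $n\to\infty$ and then $b\to\infty$. ∎

### 3.6 Bounding the Loss

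**Lemma 3.7.** $\displaystyle\limsup\frac\theta n\,\mathbb E\,\mathrm{loss}_q(\sigma)\le\kappa\big(\sqrt{2/\bar\kappa}+3\delta e^{4\bar\kappa}\big).$

*Proof.* Let $\mathrm{sg}(u,v)=\operatorname{sign}(v-u)$, extended bilinearly to signed measures. Thus $\mathrm{sg}(\nu,v)=2F_\nu(v)-\nu([0,1])$ for almost every $v$. Primes denote an independent copy of the ideal process. For $0\le k,l\le N+1$, put
$$d(k,l)=\mathbb E\,\mathrm{sg}(\Delta\mu^k,\Delta\mu'^{\,l})^2 .$$
This array is symmetric. By orthogonality, its entries sum to $\mathbb E\,\mathrm{sg}(\hat X,\hat X')^2=1$. Nature's score therefore satisfies
$$\frac\theta n\,\mathbb E s_q(\rho)\to\frac\kappa2=\frac\kappa2\sum_{k,l}d(k,l). \tag{8}$$
The algorithm's expected score is $\sum_{i<j}\mathbb E[q(i,j)\,\mathrm{sg}(\mu_i^N,\mu_j^N)]$. We write $q(i,j)=\theta\,\mathrm{sg}(x_i,x_j)+\bar q(i,j)$, and compute the two contributions, each multiplied by $\theta/n$.

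**The signal.** By Lemmas 3.6 and 3.4, the first contribution converges to
$$\frac\kappa2\,\mathbb E[\mathrm{sg}(X,X')\,\mathrm{sg}(\hat X,\hat X')]=\frac\kappa2\,\mathbb E\,\mathrm{sg}(\mu^J,\mu'^J)^2=\frac\kappa2\sum_{k,l\le J}d(k,l). \tag{9}$$

**The noise.** We first replace $\mu_i^N$ by the unrounded $g(\xi_i)$, where $\xi_i=\xi_{i|\emptyset}$. We have $\mathbb E\|\mu_i^N-g(\xi_i)\|_2^2\to0$ and $|\mathrm{sg}(\mu,\nu)|\le\|\mu\|_2\|\nu\|_2$. Given the positions, the entries of $\bar q$ above the diagonal are independent, centered and bounded. Hence $\|\bar q\|_{\rm op}/\sqrt n$ has bounded moments [22, Theorem 4.4.5]. By Hölder's inequality, the replacement costs $o(1)$.

Now regard $\varphi=\mathrm{sg}(g(\xi_1),g(\xi_2))$ as a function of $q(1,2)$, with everything else fixed. Averaging over this one comparison gives
$$\mathbb E[\bar q(1,2)\,\varphi]=\tfrac{1-\theta^2}2\,\mathbb E[\varphi(1)-\varphi(-1)].$$
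Changing $q(1,2)$ from $-1$ to $1$ adds $4\theta\Delta F^k_{1|\{2\}}$ to $\zeta^k_2$, and subtracts $4\theta\Delta F^k_{2|\{1\}}$ from $\zeta^k_1$. Nothing else in the two states changes, because the recursion is self-avoiding. The two effects have equal expectations, by the antisymmetry of $\mathrm{sg}$. By (P3), the mean value theorem and Lemma 3.6, the noise contribution converges to
$$2\kappa\sum_{k<N,\ k\ne J}\mathbb E\,\mathrm{sg}\big(\mu^N,\ \partial_kg(\xi')[\Delta F^k]\big), \tag{10}$$
where $\partial_k g(\xi')[f]$ is the derivative in the coordinate $Z'^k$ and direction $f$.

Let $k^+=\max\{k+1,J\}$. Adding $tf$ to $Z'^k$ adds $tf$ to $h'^{\,k^+}$. By (2), the later rounds preserve the expected belief. So for fixed continuous $f$ and $\psi$,
$$\mathbb E\int\psi\;\partial_kg(\xi')[f]=\frac{d}{dt}\Big|_{t=0}\mathbb E\int\psi\;\mathrm{post}_{A_{k^+}}(h'^{\,k^+}+tf)=\mathbb E\operatorname{Cov}_{\mu'^{\,k^+}}(f,\psi).$$
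Take $f=\Delta F^k$ and $\psi=2F_{\mu^N}-1$. Using orthogonality in the first copy and then in the second, (10) equals
$$\kappa\sum_{k<N,\ k\ne J}\mathbb E\operatorname{Var}_{\mu'^{\,k^+}}(2\Delta F^k)=\kappa\sum_{k<N,\ k\ne J}\ \sum_{l>k^+}d(k,l). \tag{11}$$

**The remainder.** Subtract (9) and (11) from (8). What is left is at most $\kappa$ times
$$\sum_ld(J,l)+\sum_kd(k,N+1)+\sum_{\substack{J<k\le l\le N\\ l\le k+1}}d(k,l).$$
The first sum is $4\mathbb E\|\Delta F^J\|_2^2=e_{J-1}-e_J\le\delta$. The second is $e_N\le\sqrt{2/\bar\kappa}$. In the third, the Cauchy–Schwarz inequality gives $d(k,l)\le(e_{k-1}-e_k)\,\mathbb E\|\Delta\mu^l\|_2^2$. By Lemma 3.3, that sum is at most $2\delta\,\mathbb E\|\mu^N\|_2^2\le2\delta e^{4\bar\kappa}$. ∎

### 3.7 Bounding the Entropy

**Lemma 3.8.** $\displaystyle\limsup\frac1n\big(H(\rho\mid q)-H(\sigma\mid q)\big)\le(\bar\kappa+2)\,\delta e^{4\bar\kappa}.$

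*Proof.* Each order corresponds to a region of volume $1/n!$ in $[0,1]^n$. Given $\rho$ and $q$, the vector $x$ is uniform on its region. Hence $H(x\mid q)=H(\rho\mid q)-\log n!$ and $H(\hat x\mid q)\le H(\sigma\mid q)-\log n!$. It suffices to bound $H(x\mid q)-H(\hat x\mid q)$.

In the ideal process, put
$$I=\mathbb E\int\mu^N\log\mu^N,\qquad V_k(l)=\mathbb E\,W_k[\delta_{\hat X}-\mu^l].$$
Sums over $k$ below run over $J\le k<N$.

**Nature.** Use the informed run, in which $\mu_i^k$ is a function of $q$ and $y^{<k}$. By the chain rule, $H(x\mid q)$ is the sum of $H(x\mid q,y)$ and the mutual informations between $x$ and $y^k$ given $(q,y^{<k})$.

The first term is at most $-\sum_i\mathbb E\log\mu_i^N(x_i)$. To bound the $k$-th mutual information, compare the law of $y^k$ given $x$ with the product Gaussian law whose means are $\int W_k(\cdot,v)\mu_i^k(v)\,dv$ and whose covariance is $W_k$. The expected relative entropy is $\frac12\sum_i\mathbb E\,W_k[\delta_{x_i}-\mu_i^k]$. By Lemmas 3.6 and 3.4,
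$$\limsup\frac1nH(x\mid q)\le-I+\frac12\sum_kV_k(k). \tag{12}$$

**The algorithm.** Now $\mu_i^k$ denotes the algorithm's belief. For $z\in[0,1]^n$, put $\nu_i^k=\delta_{z_i}-\mu_i^k$ and
$$\mathcal M(z)=\exp\sum_{k,i}\Big(\int w_i^k\,d\nu_i^k-\tfrac12W_k[\nu_i^k]\Big).$$
The beliefs of round $k$ depend only on $q$ and on private randomness from earlier rounds. So for fixed $q$ and $z$, integrating the rounds in reverse order gives $\mathbb E_\omega\mathcal M(z)=1$.

Let $p_q$ be the density of $\hat x$ given $q$. Then
$$\mathbb E\Big[\frac{\mathcal M(\hat x)\,p_q(\hat x)}{\prod_i\mu_i^N(\hat x_i)}\Big]=\mathbb E\int\mathcal M(z)\,p_q(z)\,dz=1 .$$
By Jensen's inequality,
$$H(\hat x\mid q)\ge-\sum_i\mathbb E\log\mu_i^N(\hat x_i)+\mathbb E\log\mathcal M(\hat x).$$
In the ideal process, $w^k$ is independent of $\mu^k$. By (2), the law of $\hat X$ given all randomness through round $k$ is $\mu^{k+1}$. Gaussian integration by parts therefore gives
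$$\mathbb E\int w^k\,d(\delta_{\hat X}-\mu^k)=\mathbb E\int w^k\,d\mu^{k+1}=\mathbb E\Big[\int W_k(u,u)\,\mu^{k+1}(u)\,du-W_k[\mu^{k+1}]\Big]=V_k(k+1).$$
Consequently,
$$\liminf\frac1nH(\hat x\mid q)\ge-I+\sum_k\Big(V_k(k+1)-\tfrac12V_k(k)\Big). \tag{13}$$

The right sides of (12) and (13) differ by
$$\sum_k\big(V_k(k)-V_k(k+1)\big)=\sum_k\mathbb E\,W_k[\Delta\mu^{k+1}]\le\max_k\operatorname{tr}W_k\cdot\mathbb E\|\mu^N\|_2^2 .$$
Lemma 3.3 completes the proof. ∎

*Proof of Theorem 3.1.* If $\theta^2n\le\epsilon$, output a uniform order. For each $\kappa\in[\epsilon,L]$, choose $\bar\kappa$ large and then $\delta$ small, so that the bounds in Lemmas 3.7 and 3.8 are below $\epsilon/2$.

There are then a fixed $K$, an $n_0$, and a neighborhood of $\kappa$ such that the algorithm is $\epsilon$-faithful whenever $n\ge n_0$ and $\theta^2n$ lies in that neighborhood. Otherwise we could extract a sequence contradicting one of the two lemmas.

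Finitely many such neighborhoods cover $[\epsilon,L]$, and we store the table of grid values for each. For $n$ below the largest $n_0$, sample exactly. ∎

## 4 Sampling a Long List

**Theorem 4.1.** *For every $\epsilon>0$ there is a polynomial-time algorithm that is $\epsilon$-faithful for all $n$ and all $\theta<1$.*

By (1), this implies Theorem 1.2, since $\beta/\theta$ is bounded when $\gamma$ is bounded away from $1/2$.

We spend a small part of the signal on cutting the list into blocks of length $O(1/\theta^2)$, and apply Theorem 3.1 to each block. Fix $\epsilon\le1/2$ and $\eta=e^{-4/\epsilon^2}$. We may assume that $\theta>0$ and that $n$ is large in terms of $\epsilon$.

### 4.1 Splitting the Tournament

Let $T=\lceil\log_2n\rceil$.

**Lemma 4.2.** *From $q$ we can generate, in polynomial time, tournaments $q_*,q_0,\dots,q_{T-1}$ that are independent samples of the model given $\rho$. Their biases satisfy*
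$$(1-\eta)\theta\le\theta_*\le\theta,\qquad\theta_t\ge\frac{\eta\theta}{2(t+1)^2}.$$
*Pairs are treated independently, and $\Pr[q_*(i,j)\ne q(i,j)]\le\eta$.*

*Proof.* Let $\mathbf b$ be the vector with entries $\beta_*=(1-\eta)\beta$ and $\beta_t=\eta\beta/(2(t+1)^2)$. Note that $\sum_t\beta_t\le\eta\beta$. For $s=\pm1$, let $p_s(v)\propto e^{s\,\mathbf b\cdot v}$ on sign vectors $v$. Its coordinates are independent, with biases $\tanh\beta_*$ and $\tanh\beta_t$ towards $s$. The stated bounds follow from the concavity of $\tanh$.

Put $\bar p=(p_++p_-)/2$ and $u(v)=\tanh(\mathbf b\cdot v)/\theta\in[-1,1]$. For each pair $i<j$, draw $v\sim\bar p$. Keep it with probability $(1+q(i,j)u(v))/2$, and otherwise negate it. The result has law $\bar p(v)(1+q(i,j)u(v))$. If the true sign of the pair is $s$, averaging over $q(i,j)$ gives $\bar p(v)(1+s\tanh(\mathbf b\cdot v))=p_s(v)$.

Finally, $u(v)$ has the sign of $v_*$, and $|u(v)|\ge1-2\eta$. So the vectors with $v_*\ne q(i,j)$ receive total probability at most $\frac12\cdot2\eta$. ∎

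### 4.2 Obtaining an Almost Sorted List

For an order $\pi$, put $o_i=\pi(i)-\rho(i)$ and $\mathrm{exc}_\Lambda(\pi)=\sum_i(|o_i|-\Lambda)_+$. Then
$$\#\{(i,j)\in\mathrm{Inv}(\pi):\ \pi(i)-\pi(j)>2\Lambda\}\le2\,\mathrm{exc}_\Lambda(\pi). \tag{14}$$
Indeed, such a pair has $o_i-o_j>2\Lambda+\rho(j)-\rho(i)$. So $\rho(j)-\rho(i)$ is less than $2(o_i-\Lambda)$ or less than $2(-o_j-\Lambda)$, and we charge the pair to $i$ or to $j$ accordingly.

**Lemma 4.3.** *There is $M=M(\epsilon)\ge1$ such that, for $\Lambda=\lceil M/\theta^2\rceil$, we can compute from $q_0,\dots,q_{T-1}$, in polynomial time, an order $\pi$ with $\mathbb E\,\mathrm{exc}_\Lambda(\pi)\le\epsilon n/\theta^2$.*

*Proof.* Put $\Lambda_t=2^t\Lambda$ and start from any order $\pi_T$. For $t=T-1,\dots,0$, let $\pi_t$ sort the elements by the estimates
$$r_i=1+\#\{j:\pi_{t+1}(j)<\pi_{t+1}(i)-2\Lambda_{t+1}\}+\sum_{j:\ 0<|\pi_{t+1}(j)-\pi_{t+1}(i)|\le2\Lambda_{t+1}}\frac{1+q_t(j,i)/\theta_t}2 .$$
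Let $b_t=\mathbb E\,\mathrm{exc}_{\Lambda_t}(\pi_t)$, so that $b_T=0$.

Condition on $\rho$ and $\pi_{t+1}$, and let $\bar r_i$ be the conditional mean of $r_i$. Each summand has mean $\mathbf 1\{\rho(j)<\rho(i)\}$. So only the inversions counted in (14) make $\bar r_i$ differ from $\rho(i)$, and
$$\sum_i|\bar r_i-\rho(i)|\le4\,\mathrm{exc}_{\Lambda_{t+1}}(\pi_{t+1}).$$
There are at most $8\Lambda_t$ summands, each with range of length $1/\theta_t$. Hoeffding's inequality gives $\Pr[|r_i-\bar r_i|>y]\le2e^{-y^2\theta_t^2/(4\Lambda_t)}$, and so
$$\mathbb E(|r_i-\bar r_i|-\Lambda_t/2)_+\le16\,\theta_t^{-2}e^{-\Lambda_t\theta_t^2/16}.$$
The function $f(z)=(|z|-\Lambda_t/2)_+$ is convex, so the sorted order minimizes $\sum_if(\pi(i)-r_i)$ over all $\pi$. Hence $\mathrm{exc}_{\Lambda_t}(\pi_t)\le2\sum_if(\rho(i)-r_i)$, and
$$b_t\le8b_{t+1}+32\,n\,\theta_t^{-2}e^{-\Lambda_t\theta_t^2/16}.$$
Unrolling the recursion,
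$$b_0\le\frac{128\,n}{\eta^2\theta^2}\sum_{t\ge0}8^t(t+1)^4\exp\Big(-\frac{M\eta^22^t}{64(t+1)^4}\Big).$$
The series tends to zero as $M\to\infty$. Take $\pi=\pi_0$. ∎

### 4.3 Algorithm

Cut $\pi$ into consecutive blocks of length $m=\lceil4\Lambda^2\theta^2/\epsilon\rceil$, the last possibly shorter. Note that $\theta_*^2m$ is bounded in terms of $\epsilon$, and that $m\ge4\Lambda/\epsilon$. In each block, independently, run the symmetric $\epsilon$-faithful sampler of Theorem 3.1 on $q_*$. Output the concatenation $\sigma$.

*Proof of Theorem 4.1.* Given $\rho$ and $\pi$, the restriction of $q_*$ to a block is a sample of the model with bias $\theta_*$.

**Loss.** The inversions between different blocks are determined by $\rho$ and $\pi$. At most $4\Lambda^2$ pairs straddle a given cut and are within $2\Lambda$ of each other in $\pi$. By (14), the expected number of inversions between blocks is at most $2\epsilon n/\theta^2+4\Lambda^2n/m\le3\epsilon n/\theta^2$. Each has expected cost $2\theta_*$.

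The blocks themselves contribute at most $\epsilon n/\theta_*$. Thus $\theta\,\mathbb E\,\mathrm{loss}_{q_*}(\sigma)\le8\epsilon n$. By Corollary 2.3(b), $\theta\,\mathbb E\,\mathrm{loss}_q(\sigma)\le O(\epsilon n+n^2e^{-n})=O(\epsilon n)$.

**Entropy.** Let $a(p)$ be the index of the block containing $\rho^{-1}(p)$, and put $Y_p=a(p)-\lceil p/m\rceil$. For $i=\rho^{-1}(p)$, considering the cases $|o_i|<2\Lambda$ and $|o_i|\ge2\Lambda$ gives
$$|Y_p|\le\mathbf 1\{p\text{ is within }2\Lambda\text{ of a cut}\}+2(|o_i|-\Lambda)_+/\Lambda .$$
Hence $\sum_p\mathbb E|Y_p|\le3\epsilon n$. Comparing each $Y_p$ with the law on the integers proportional to $\epsilon^{|y|}$, we get
$$H(a)\le3\epsilon n\log\frac1\epsilon+n\log\frac{1+\epsilon}{1-\epsilon}.$$

Let $H_b$ and $\hat H_b$ be the values of $H(\rho\mid q)$ and $H(\sigma\mid q)$ for a stand-alone instance with the length of block $b$, bias $\theta_*$, and a uniform hidden order. Then $\sum_b(H_b-\hat H_b)\le\epsilon n$.

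The order $\rho$ is determined by $\pi$, the word $a$, and the true orders $\rho_b$ inside the blocks. The entropy of $\rho_b$ given $(\pi,q_*)$ is at most its expected negative log-probability under the block's uniform-prior posterior. That expectation equals $H_b$, since it is the same for every value of $\rho_b$. Therefore
$$H(\rho\mid q)\le H(\rho\mid\pi,q_*)\le H(a)+\sum_bH_b .$$
By the symmetry of the block sampler, $H(\sigma\mid q)\ge H(\sigma\mid q,\pi,q_*)=\sum_b\hat H_b$.

So the algorithm is $O(\epsilon\log(1/\epsilon))$-faithful, with an absolute implied constant. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## 5 Beating Nature

In this section we prove Theorem 1.1. We show that the true order can be improved locally, that the improvement also works on a faithful sample, and that repeated trials make it reliable.

### 5.1 Improving a Sample

**Lemma 5.1.** *There are an absolute constant $c_1>0$ and a symmetric polynomial-time map $\mathrm{Imp}(\sigma,q,\theta)$ that never lowers the score, such that for $\theta\le1/2$ and large $n$,*
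$$\Pr\big[s_q(\mathrm{Imp}(\rho,q,\theta))<s_q(\rho)+c_1n\tau\big]\le e^{-c_1n}.$$

*Proof.* Let $w=\max\{1,\lfloor(\tau/3200)^2\rfloor\}$. Divide the input order into consecutive groups of $2w$ elements, ignoring a remainder. Mark an element $i$ in the left half of a group if $\sum_jq(i,j)\le-\sqrt w/2$, where $j$ runs over the right half. Move the marked elements, in order, to the end of their group. Return the better of the new order and the old one.

Suppose the input is $\rho$. With fair coins, an element would be marked with probability at least $3/32$, by the Paley–Zygmund inequality and symmetry. Changing measure by the Cauchy–Schwarz inequality, the actual probability is at least $(3/32)^2(1-\theta^2)^w\ge1/200$, because $\theta^2w\le1/4$.

At least $n/4$ elements lie in left halves, and their marks are independent. So with probability $1-e^{-\Omega(n)}$, at least $n/1600$ are marked. Each gains at least $\sqrt w$ against its right half.

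The other reversed pairs lie inside left halves. There are at most $n(w-1)/4$ of them, and their comparisons are independent of the marks. Their expected cost is at most $\theta n(w-1)/2\le n\sqrt w/6400$. By Hoeffding's inequality, their cost exceeds $n\sqrt w/3200$ with probability $e^{-\Omega(n)}$. The net gain is then at least $n\sqrt w/3200=\Omega(n\tau)$. ∎

**Lemma 5.2.** *There are an absolute constant $c_2>0$ and a polynomial-time algorithm that, given $q$ and $\theta\le1/2$, outputs $\sigma'$ such that, for all large $n$ and every $\rho$,*
$$\Pr[\mathrm{loss}_q(\sigma')\le-c_2n\tau]\ge c_2/n .$$

*Proof.* Let $\epsilon$ be a small absolute constant. Draw $\sigma$ uniformly if $\theta^2n\le\epsilon$, and from the symmetric sampler of Theorem 4.1 otherwise. In both cases $\mathbb E\,\mathrm{loss}_q(\sigma)\le\sqrt\epsilon\,n\tau$. Output $\sigma'=\mathrm{Imp}(\sigma,q,\theta)$.

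By symmetry we may take $\rho$ uniform. By (1), the law of $(\sigma,q)$ has relative entropy at most $3\epsilon n$ with respect to the law of $(\rho,q)$. Apply the data processing inequality to the event that $\mathrm{Imp}$ gains less than $c_1n\tau$. By Lemma 5.1, this event has probability at most $(3\epsilon n+\log2)/(c_1n)\le1/2$ for the pair $(\sigma,q)$. Hence
$$\mathbb E[-\mathrm{loss}_q(\sigma')]\ge(c_1/2-\sqrt\epsilon)\,n\tau\ge c_1n\tau/4 .$$
Since $-\mathrm{loss}_q\le n^2$ and $\tau\ge1$, the claim follows with $c_2=c_1/8$. ∎

### 5.2 Amplification by Adding Noise

Lemma 5.2 might fail on most tournaments, so rerunning it on the same input is not enough. We rerun it on randomly corrupted copies of the input. We use two published results.

**Fact 5.3** (Mossel, Oleszkiewicz and Sen [17, Corollary 1.11]). *On a finite product probability space, let $\mathsf T$ be the operator that resamples each coordinate independently with probability $a$. If $p'<p<1$ and $1-a\le\frac{1-p}{1-p'}$, then $\|\mathsf Tf\|_{p'}\ge\|f\|_p$ for every positive $f$.*

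**Fact 5.4** (Braverman and Mossel [2]). *For constants $\gamma_0,\alpha>0$, there is a polynomial-time algorithm that finds an order of maximum score with probability at least $1-n^{-\alpha}$, provided that the comparisons are independent and each is correct with probability at least $1/2+\gamma_0$.*

*Proof of Theorem 1.1.* Choose an absolute constant $\epsilon$ with $C\epsilon\le c_2/2$ in Corollary 2.3(b). Put $\eta=e^{-4/\epsilon^2}$ and $p=\eta/4$. A *trial* has three steps.

1. Flip each comparison of $q$ independently with probability $\eta/2$, obtaining $q'$.
2. Choose $\hat\theta$ uniformly among the multiples of $n^{-4}$ in $[0,1/2]$.
3. Run the algorithm of Lemma 5.2 on $(q',\hat\theta)$.

We perform $R=\lceil n^{(\alpha+7)/p}\rceil$ trials. We also run the algorithm of Fact 5.4 with $\gamma_0=1/4$, stopping it at its time bound. We output the candidate with the highest score under $q$. For $n<n_0(\alpha)$ we use exhaustive search instead. Fact 5.4 handles $\gamma>1/4$, so assume that $\theta\le1/2$, and fix $\rho$.

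Call a trial *good* if its output has $\mathrm{loss}_{q'}\le-c_2n\tau$. The tournament $q'$ has bias $\theta'=(1-\eta)\theta$. With probability at least $n^{-4}$, the guess $\hat\theta$ is the largest grid point not exceeding $\theta'$. The models with biases $\hat\theta$ and $\theta'$ are then within total variation distance $n^{-2}$, and lowering the bias does not decrease $\tau$. So a trial is good with probability at least $n^{-4}(c_2/n-n^{-2})\ge n^{-6}$.

Let $G(q)$ be the probability that a trial is good, given $q$. We show that $G$ is rarely very small. On a single comparison, let $\mathsf K$ be the transition matrix of step 1. Let $\Pi$ be the matrix whose rows are the law of that comparison, and put $a=\eta/2$. All entries of $\mathsf K$ are at least $a$, so
$$\mathsf K'=\frac{\mathsf K-a\Pi\mathsf K}{1-a}$$
is a transition matrix. Since $\Pi^2=\Pi$, we have $\mathsf K=((1-a)\mathrm{Id}+a\Pi)\,\mathsf K'$.

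Taking products over all comparisons gives $G=\mathsf Tf$ for some $f$ with $0\le f\le1$ and $\mathbb Ef=\mathbb EG\ge n^{-6}$. Apply Fact 5.3 with $p'=-p$, extended to nonnegative $f$ by continuity. It yields
$$\mathbb E\,G^{-p}\le1/\mathbb Ef^p\le1/\mathbb Ef\le n^6 .$$
Given $q$, the trials are independent. Since $e^{-z}\le z^{-p}$ for $z>0$, the probability that no trial is good is
$$\mathbb E(1-G)^R\le R^{-p}\,\mathbb E\,G^{-p}\le n^{-\alpha-1}.$$

Except with probability $Re^{-n}$, the conclusion of Corollary 2.3(b) holds in every trial. The output of a good trial then satisfies
$$\mathrm{loss}_q\le-(1+\epsilon)c_2n\tau+C\epsilon n\tau\le-c_2n\tau/2 .$$
For large $n$ the total failure probability is at most $n^{-\alpha}$. Since $\tau\ge\frac12\min\{1/\gamma,\sqrt n\}$, the theorem follows. ∎
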